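# Honest Prediction Sets of Minimal Volume for Normal Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive densities are used to decide whether a new vector has the same mean as an observed one. This requires a prediction set with guaranteed coverage and small volume, which a bound on Kullback–Leibler (KL) risk does not supply. We study such sets in the $n$-dimensional Gaussian sequence model with known variances and fixed future-to-past variance ratio $r$.

We construct one set that, for large $n$, has the required coverage at every mean vector. Its excess log-volume is at most, to first order, the KL risk of the separable oracle that knows the empirical distribution of the means. This holds whenever the means have bounded average square and the oracle risk exceeds $\sqrt n$ by a sufficiently large power of $\log n$. No permutation-equivariant set with valid coverage does better at any such vector. Under the same conditions, minimax excess log-volume and minimax KL risk agree asymptotically on every permutation-invariant class. Over means with bounded average square, the smallest possible worst-case gap to the oracle is $n^{(2+r)/(2+2r)+o(1)}$.

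We also treat $s$-sparse means of arbitrary magnitude, with $s=o(n)$ and $s\log(n/s)\gg\sqrt n$. Horseshoe predictive regions under the exactly minimax calibrations of Zhai and Ročková, or under their exponential hyperprior, have worst-case coverage tending to zero. A recalibrated Horseshoe set has coverage at every mean and attains the minimax excess log-volume $s\log(n/s)/(1+r)$ asymptotically. It needs neither knowledge of $s$ nor a theta-min condition.

## 1 Introduction

Let $Y\sim N_n(\theta,I)$ be observed, and let $\tilde Y\sim N_n(\theta,rI)$ be an independent future vector, where $r>0$ is fixed and known. A predictive density $\hat p$ has KL risk
$$\rho_n(\theta,\hat p)=E_\theta[-\log\hat p(\tilde Y\mid Y)]-h_n,\qquad h_n=\tfrac n2\log(2\pi er).$$
Over $\Theta_n(s)=\{\theta:\|\theta\|_0\le s\}$ with $s=o(n)$, Mukherjee and Johnstone (2015) found the minimax risk to be asymptotic to $s\log(n/s)/(1+r)$. Spike-and-slab priors were studied by Mukherjee and Johnstone (2022) and Ročková (2023). Zhai and Ročková (2026) treat the Horseshoe prior of Carvalho et al. (2010). They obtain the minimax constant for known $s$, and an adaptive bound under a theta-min condition.

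Their applications ask a different question. To match two images or two brain signals, they check whether $\tilde Y$ is plausible under the predictive distribution built from $Y$. A yes-or-no check of this kind is a prediction set $\mathcal C(Y)\subset\mathbb R^n$. Coverage controls how often a true match is rejected. Volume controls how often a diffusely distributed impostor is accepted. The KL theory does not say whether both can be controlled.

Fix $\alpha\in(0,1/4)$. Call $\mathcal C$ *honest* if
$$P_\theta\{\tilde Y\in\mathcal C(Y)\}\ge1-\alpha\qquad\text{for every }\theta\in\mathbb R^n,$$
and define its *excess log-volume* by
$$V(\mathcal C)=\log\operatorname{Vol}\mathcal C(Y)-h_n.$$
The ball centered at the true mean has $V=O(\sqrt n)$. The usual honest ball centered at $Y$ has $V\sim\frac n2\log(1+1/r)$. We ask how much of this gap an honest set can recover.

Earlier work on honesty mostly concerns confidence sets for $\theta$. There, adaptation is limited at squared radius $\sqrt n$ (Li, 1989; see Nickl and van de Geer, 2013, for regression), and adaptive Horseshoe credible balls cannot be honest everywhere (van der Pas et al., 2017). The closest work on prediction is Hoff (2023), who minimizes *prior expected* volume under exact frequentist coverage. Our criterion is the typical volume at each fixed $\theta$, with no prior given. Martin and Tang (2020) obtain valid prediction intervals in regression under a beta-min condition. Empirical Bayes intervals for scalar targets are studied by Ignatiadis and Wager (2022), Kim and Sen (2026) and Xie (2026).

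Our first results concern the Horseshoe. When $s=o(n)$ and $s\log(n/s)\gg\sqrt n$, its predictive regions can miss the future vector with probability tending to one, even under KL-minimax calibration (Theorem 2.1). Choosing the global scale and the density level from an upward-biased risk estimate restores honesty and gives the exact minimax volume, adaptively in $s$ (Theorem 2.2).

The main result needs no sparsity. Let $\rho^*(\theta)$ be the smallest KL risk at $\theta$ among predictive densities that apply one univariate rule to every coordinate. This oracle is at least as good as every Horseshoe or spike-and-slab prior with fixed hyperparameters. Put $v=r/(1+r)$. Theorem 3.1 gives, for large $n$, a single honest set for which, with high probability,
$$V\le\rho^*(\theta)+\operatorname{polylog}(n)\,\big\{\sqrt n+n^{v/2}\rho^*(\theta)^{1-v}\big\}\tag{1.1}$$
whenever $\|\theta\|^2=O(n)$. Once $\rho^*(\theta)$ exceeds $\sqrt n$ by a large enough power of $\log n$, the remainder is negligible, and no permutation-equivariant set with valid coverage can improve the leading term. This is a counterpart, for sets with uniform coverage, of the ratio optimality of empirical Bayes point estimators (Jiang and Zhang, 2009; Brown and Greenshtein, 2009).

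Finally, the worst-case order $n^{1-v/2}$ of the remainder in (1.1) is optimal up to a factor $n^{o(1)}$ (Theorem 4.1). For $r=1$ it is $n^{3/4}$. The price exceeds the familiar $\sqrt n$ because the pair $(Y,\tilde Y)$ sees the means at noise variance $v<1$. An honest set must allow for structure that $Y$ alone cannot resolve.

Section 2 gives the volume lower bounds and the Horseshoe results. Section 3 gives the oracle inequality, and Section 4 the price of honesty. Proofs are in the appendices.

Throughout, $\ell=\log n$, $L=\log(n/s)$, $Z\sim N(0,1)$, and $\phi_t$ is the $N(0,t)$ density. Constants $C,c>0$ depend only on $r$ and $\alpha$. We write $x\preceq y$ if $x\le\ell^cy$ for all large $n$, for some $c=c(r)$.

## 2 Horseshoe Prediction Sets

### 2.1 Volume and Predictive Risk

The vectors $W=vY+(1-v)\tilde Y\sim N_n(\theta,vI)$ and $D=\tilde Y-Y\sim N_n(0,(1+r)I)$ are independent. For a prior $G$ on $\mathbb R$, put $f_{G,t}=G*\phi_t$. Its predictive density is (George et al., 2006)
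$$p_G(\tilde y\mid y)=\phi_{1+r}(\tilde y-y)\,\frac{f_{G,v}(vy+(1-v)\tilde y)}{f_{G,1}(y)}.\tag{2.1}$$

Suppose $\vartheta\sim G$ has finite variance. Let $I_G(t)$ be the mutual information between $\vartheta$ and $\vartheta+\sqrt tZ$, and let $\operatorname{mmse}_G(t)$ be the corresponding Bayes squared error. With $h$ denoting differential entropy, the Bayes KL risk of $p_G$ is
$$R(G)=h(f_{G,v})-h(f_{G,1})-\tfrac12\log v=I_G(v)-I_G(1)=\frac12\int_v^1\frac{\operatorname{mmse}_G(t)}{t^2}\,dt.\tag{2.2}$$
The last equality is the identity of Guo et al. (2005).

Let $G_\theta=n^{-1}\sum_i\delta_{\theta_i}$. Since $p_{G_\theta}$ is the Bayes rule for $G_\theta$, the oracle risk is
$$\rho^*(\theta)=nR(G_\theta).$$
Comparison with the rule $N(y,1+r)$ shows that $\rho^*(\theta)\le\frac n2\log(1/v)$.

Write $P_G$ for the model with $\theta_i$ drawn independently from $G$. Write $\bar P_\theta$ for the model whose mean is a uniformly random permutation of $\theta$. For $j\in\mathbb Z$, let $n_j(\theta)=\#\{i:j\le\theta_i<j+1\}$.

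**Lemma 2.1 (Lower bounds on volume).** *Let $\mathcal C$ be any prediction set, $n\ge2$ and $\gamma>0$.*

*(a) For every prior $G$ with finite variance,*
$$P_G\{\tilde Y\in\mathcal C(Y),\ V\le nR(G)-2\gamma\}\le Cn/\gamma^2+e^{-\gamma}.$$

*(b) For every $\theta\in\mathbb R^n$,*
$$\bar P_\theta\{\tilde Y\in\mathcal C(Y),\ V\le\rho^*(\theta)-2\gamma\}\le\frac{8n}{\gamma^2}+\frac{C\ell}{\gamma}\sum_jn_j(\theta)^{1/3}.$$

*(c) If $\mathcal C$ is honest and $n$ is large, the median of $V$ at $\theta=0$ is at least $c\sqrt n$.*

*Proof.* See Appendix A. ∎

If $\mathcal C$ is permutation equivariant, (b) also holds with $P_\theta$ in place of $\bar P_\theta$. For a class $\Theta\subset\mathbb R^n$, define
$$\mathcal V_n(\Theta)=\inf_{\mathcal C\text{ honest}}\sup_{\theta\in\Theta}\operatorname{med}_\theta V(\mathcal C),\qquad\mathcal R_n(\Theta)=\inf_{\hat p}\sup_{\theta\in\Theta}\rho_n(\theta,\hat p),$$
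where $\operatorname{med}$ is the smallest median. Honesty is always required on all of $\mathbb R^n$.

### 2.2 Loss of Coverage

Under the Horseshoe prior, $\theta_i\mid\lambda_i,\tau\sim N(0,\lambda_i^2\tau^2)$, with independent standard half-Cauchy $\lambda_i$.

**Theorem 2.1.** *Let $s=o(n)$ and $sL/\sqrt n\to\infty$. Take either a deterministic $\tau\le(s/n)L^a$ with fixed $a<1/2$, or the hyperprior $\pi(\tau)=ne^{-n\tau}$. Let $\mathcal C$ be the highest predictive density region, or the ball centered at the predictive mean, of predictive probability $1-\alpha$. Then*
$$\inf_{\theta\in\Theta_n(s)}P_\theta\{\tilde Y\in\mathcal C(Y)\}\to0.$$

*Proof.* See Appendix B.2. ∎

**Remark 2.1.** The theorem covers the exactly minimax calibrations and the hyperprior of Zhai and Ročková (2026), who make no frequentist coverage claim. The failure occurs at signals of size $\sqrt{2vL}$. The posterior treats them as noise, so they add almost nothing to the predictive spread. Each of them nevertheless contributes about $L/(1+r)$ to the oracle risk.

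### 2.3 Asymptotic Exact Minimaxity of Volume

For an integer $k\ge1$, let $p_k$ be the univariate Horseshoe predictive density with $\tau=e^{-k}$.

**Lemma 2.2.** *There is $C_0=C_0(r)$ such that, for all $k\ge1$ and $\vartheta\in\mathbb R$,*
$$\rho_1(\vartheta,p_k)\le\min\Big\{\frac{\vartheta^2}{2v},\ (1-v)k+C_0\sqrt k\Big\}+\frac{e^{-k}}{\sqrt v},$$
$$\operatorname{Var}_\vartheta\log p_k(\tilde Y_1\mid Y_1)\le C\{1+\min(\vartheta^2,k)\}.$$

*Proof.* See Appendix B.1. ∎

The leading term $(1-v)k$ appears in Zhai and Ročková (2026). The quadratic behavior near zero lets us dominate the risk by the mean of a truncated chi-square statistic. For a constant $K$, set
$$T_k^2=36+\frac v{16}\{(1-v)k+C_0\sqrt k\},\qquad g_k(y)=\min(y^2,T_k^2)-E\min(Z^2,T_k^2),$$
$$U_k=\Big(1+\frac1k\Big)\frac{16}v\sum_ig_k(Y_i)+Kne^{-k}.$$
Let $\hat k$ minimize $U_k$ over $1\le k\le k_n=\lceil\ell/2\rceil$, and define
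$$\mathcal C^{HS}(Y)=\Big\{\tilde y:-\sum_i\log p_{\hat k}(\tilde y_i\mid Y_i)\le h_n+U_{\hat k}\Big\}.$$

**Theorem 2.2.** *For a sufficiently large $K=K(r,\alpha)$, the set $\mathcal C^{HS}$ is honest for every $n\ge2$. For all $1\le s\le n/e$, $\theta\in\Theta_n(s)$ and $x\ge1$,*
$$P_\theta\Big\{V(\mathcal C^{HS})>\frac{sL}{1+r}+C(s\sqrt L+x\sqrt n)\Big\}\le x^{-2}.$$
*If $s=o(n)$ and $sL/\sqrt n\to\infty$, then*
$$\mathcal V_n(\Theta_n(s))\sim\frac{s}{1+r}\log\frac ns.$$
*If $s=o(n)$ and $sL=O(\sqrt n)$, then $\mathcal V_n(\Theta_n(s))\asymp\sqrt n$. The set $\mathcal C^{HS}$ attains both.*

*Proof.* See Appendix B.3. ∎

## 3 Adaptiveness to an Unknown Configuration

The number of nonzero means is a coarse summary of $\theta$. We now aim at $\rho^*(\theta)$ itself. By (2.2), this depends on $f_{G_\theta,v}$, while the data estimate the smoother density $f_{G_\theta,1}$.

For a finite signed measure $\mu$, let
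$$\|\mu\|_{(k)}=\sup\Big\{\int\psi\,d\mu:\ \max_{0\le j\le k}\|\psi^{(j)}\|_\infty\le1\Big\}.$$
Thus $\|\cdot\|_{(1)}$ is the bounded-Lipschitz norm. Define
$$M(a,x)=a+a^vx^{1-v}.$$

**Lemma 3.1 (Stability).** *Let $G,G'$ be priors with at most $n^3$ atoms each. If $\|f_{G,1}-f_{G',1}\|_{(1)}\le\delta$ with $\delta\ge1/n$, then*
$$\|f_{G,v}-f_{G',v}\|_1+|R(G)-R(G')|\preceq M\big(\delta,\min\{R(G),R(G')\}\big).$$

*Proof.* See Appendix C.1. ∎

**Remark 3.1.** Removing only part of the Gaussian noise is known to be possible at polynomial rates; see Kim and Sen (2026). A standard Fourier cutoff gives an error of order $\delta^v$ here, which can far exceed the oracle risk of a sparse vector. The point of the lemma is the extra factor $R^{1-v}$. When the predictive risk is small, a prior is close to the law of its posterior mean, and Tweedie's formula recovers that law stably.

The spread of a vector enters through
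$$A(\theta)=\sum_j\sqrt{n_j(\theta)}\ \ge\sqrt n.$$
Cauchy–Schwarz with weights $1+j^2$ gives
$$A(\theta)\le C\sqrt{n+\|\theta\|^2}.\tag{3.1}$$

The prediction set is built in three steps.

1. Let $\mathbb P_Y$ be the empirical distribution of the $Y_i$. Let $\tilde G$ minimize $\|\mathbb P_Y-f_{G,1}\|_{(1)}$ over priors supported on the points of $n^{-1}\mathbb Z$ within $2\sqrt\ell+1$ of some $Y_i$. This is a finite-dimensional convex problem, in the spirit of Deely and Kruse (1968).
2. Put $\hat G=(1-1/n)\tilde G+\mathbb P_Y/n$ and $\hat\rho=nR(\hat G)$.
3. For a constant $\kappa$, set
$$\mathcal C^{EB}(Y)=\Big\{\tilde y:-\sum_i\log p_{\hat G}(\tilde y_i\mid Y_i)\le h_n+\hat\rho+\ell^\kappa M(A(Y),\hat\rho)\Big\}.$$

**Theorem 3.1.** *There are $\kappa,\kappa',n_0$, depending only on $r$, such that the following holds for all $n\ge n_0$ and all $\theta\in\mathbb R^n$. With $P_\theta$-probability at least $1-7/n$,*
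$$\tilde Y\in\mathcal C^{EB}(Y)\qquad\text{and}\qquad V(\mathcal C^{EB})\le\rho^*(\theta)+\ell^{\kappa'}M\big(A(\theta),\rho^*(\theta)\big).$$

*Proof.* See Appendix C.2. ∎

**Remark 3.2.** Suppose $\rho^*(\theta)/A(\theta)$ exceeds a sufficiently large power of $\ell$. Then $V(\mathcal C^{EB})\le(1+o(1))\rho^*(\theta)$ with probability tending to one. Conversely, take $\gamma=\ell^2A(\theta)$ in Lemma 2.1(b). Every equivariant set with coverage at least $1-\alpha$ at this one $\theta$ has $V\ge(1-o(1))\rho^*(\theta)$ with probability at least $1-\alpha-o(1)$. This includes sets built with knowledge of $G_\theta$.

**Corollary 3.1.** *There is $\kappa''=\kappa''(r)$ with the following property. Fix $B>0$, and let $\Xi_n\subset\{\theta:\|\theta\|^2\le Bn\}$ be permutation-invariant classes with $\mathcal R_n(\Xi_n)\ge\sqrt n\,\ell^{\kappa''}$. Then*
$$\mathcal V_n(\Xi_n)\sim\mathcal R_n(\Xi_n)\sim\sup_{\theta\in\Xi_n}\rho^*(\theta).$$
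*The same set $\mathcal C^{EB}$ attains $\mathcal V_n(\Xi_n)$ asymptotically for every such sequence.*

*Proof.* See Appendix C.3. ∎

Strong and weak $\ell_p$ balls, sparse classes and theta-min classes are all permutation invariant. Whenever they meet the two conditions of the corollary, a sharp minimax KL risk is therefore also a sharp minimax excess log-volume.

## 4 The Price of Honesty

The price of honesty on a class $\Theta$ is the unavoidable gap to the oracle,
$$\mathcal P_n(\Theta)=\inf_{\mathcal C\text{ honest}}\sup_{\theta\in\Theta}\{\operatorname{med}_\theta V(\mathcal C)-\rho^*(\theta)\}.$$
We determine its exponent on Euclidean balls and on the bounded theta-min class
$$\Theta_n^\circ(s)=\big\{\theta\in\Theta_n(s):\ 9\sqrt\ell<|\theta_i|\le2\ell^2\text{ whenever }\theta_i\ne0\big\}.$$

**Theorem 4.1.** *(a) For every fixed $B>0$,*
$$\mathcal P_n(\{\theta:\|\theta\|^2\le Bn\})=n^{1-v/2+o(1)},\qquad 1-\frac v2=\frac{2+r}{2+2r}.$$

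*(b) For fixed $b\in(0,1)$ and $s=\lceil n^b\rceil$,*
$$\mathcal P_n(\Theta_n^\circ(s))=n^{\max\{1/2,\ b(1-v/2)\}+o(1)}.$$

*Proof.* See Appendix D. ∎

**Remark 4.1.** Part (b) has a phase transition at $s=n^{(1+r)/(2+r)}$. Above it, the price is polynomially larger than $\sqrt n$, although the support can be recovered exactly. The cost comes from oscillations in the distribution of the signal sizes at frequency of order $\sqrt{\log s}$. These cannot be detected from $Y$, but they change the conditional entropy of $\tilde Y$.

## 5 Concluding Remarks

In the regimes of Theorem 2.2 and Corollary 3.1, the minimax predictive KL risk is the excess log-volume needed to contain the future vector. That volume is attainable adaptively and with coverage at every mean. The intersection of $\mathcal C^{HS}$, built at level $\alpha/2$, with $\mathcal C^{EB}$ is honest for large $n$ and satisfies both volume bounds.

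The variances are assumed known. The constants and logarithmic powers have not been optimized for practical use. Without a theta-min condition, the exact price on sparse classes remains open. For $s=\lceil n^b\rceil$ and entries bounded by $2\ell^2$, our bounds place it between $\sqrt n+s^{1-v/2}$ and $\sqrt n+n^{v/2}s^{1-v}$, up to factors $n^{o(1)}$.

## Appendix A. Proof of Lemma 2.1

We use the typical-set argument from source coding (Cover and Thomas, 2006). Let $S_G=-\sum_i\log p_G(\tilde Y_i\mid Y_i)$, and define
$$\mathcal F=\{\tilde Y\in\mathcal C(Y),\ V\le nR(G)-2\gamma,\ S_G\ge h_n+nR(G)-\gamma\}.$$
Under $P_G$, the conditional density of $\tilde Y$ given $Y$ is $e^{-S_G}$. Integrating it over $\mathcal C(Y)$ gives
$$P_G(\mathcal F)\le e^{-\gamma}.\tag{A.1}$$

**Part (a).** Each summand of $S_G$ is at least $\frac12\log(2\pi r)$. It also equals
$$-\log\phi_{1+r}(D_i)+\log\frac{\phi_{1+r}(D_i)}{p_G(\tilde Y_i\mid Y_i)}.$$
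The last ratio has mean one under $P_G$, so both terms have exponential upper tails. Hence
$$\operatorname{Var}_{P_G}S_G\le Cn\quad\text{uniformly in }G.\tag{A.2}$$
The mean of $S_G$ is $h_n+nR(G)$. Chebyshev's inequality and (A.1) prove (a).

**Part (b).** Take $G=G_\theta$. The statistic $S_G$ is symmetric, so it has the same law under $P_\theta$ and $\bar P_\theta$, with mean $h_n+\rho^*(\theta)$. The Fisher information of $f_{G,t}$ is at most $1/t$. The Gaussian Poincaré inequality therefore gives
$$\sum_i\operatorname{Var}\log f_{G,t}(\theta_i+\sqrt tZ)\le nt\int\frac{(f_{G,t}')^2}{f_{G,t}}\le n.$$
By (2.1), $\operatorname{Var}_\theta S_G\le3(n+n+n/2)\le8n$.

We next compare $\bar P_\theta$ with $P_G$. A simple bound suffices; Han and Niles-Weed (2024) study such comparisons in depth. Divide each occupied interval $[j,j+1)$ into $\lceil n_j^{1/3}\rceil$ equal cells. There are $N\le2\sum_jn_j^{1/3}$ cells in all.

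A sample of size $n$ from $G$ has the same cell counts as $\theta$ with probability at least $(n+1)^{-N}$, since these counts are a mode of the multinomial law. Given this event, the sample is a random permutation of independent variables $\vartheta_i$, where $\vartheta_i$ lies in the cell of $\theta_i$. Convexity of KL divergence gives
$$\operatorname{KL}(\bar P_\theta\|P_G)\le N\log(n+1)+\frac{E\|\vartheta-\theta\|^2}{2v}\le C\ell\sum_jn_j^{1/3}.\tag{A.3}$$
By data processing and (A.1), $\bar P_\theta(\mathcal F)\le\{\operatorname{KL}(\bar P_\theta\|P_G)+\log2\}/\gamma$. Chebyshev's inequality for $S_G$ completes (b).

**Part (c).** At $\theta=0$, condition on $Y$. By the argument for (A.1), a set with $V\le c\sqrt n$ has $N_n(0,rI)$-probability at most
$$P(\chi_n^2\le n+4c\sqrt n)+e^{-c\sqrt n}\to\Phi(2\sqrt2c).$$
Since $\alpha<1/4$, we can choose $c$ so that this limit is below $1-2\alpha$. Honesty then forces $P_0(V\le c\sqrt n)<1/2$ for large $n$. ∎

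## Appendix B. Proofs for the Horseshoe

### B.1 Proof of Lemma 2.2

Let $\tau\le1/e$ and $t\in\{v,1\}$. Write $f_t$ for the Horseshoe marginal at noise variance $t$, and put $\sigma=\tau/\sqrt t$ and $z=x^2/(2t)$. As in Zhai and Ročková (2026), substituting $u=\lambda^2\sigma^2/(1+\lambda^2\sigma^2)$ gives
$$\frac{f_t(x)}{\phi_t(x)}=\int_0^1e^{uz}w(u)\,du,\qquad w(u)=\frac\sigma\pi\,\frac{u^{-1/2}}{u+\sigma^2(1-u)}.$$
Here $\int w=E(1+\lambda^2\sigma^2)^{-1/2}$, and $E(1+\lambda^2\sigma^2)^{-1}=1/(1+\sigma)$. Thus
$$\frac1{1+\sigma}\le\int_0^1w\le1,\qquad c\tau\le w(u)\le C\tau u^{-3/2}.\tag{B.1}$$
Splitting the integral at $u=1/2$ shows that
$$\int_0^1\{(e^{uz}-1)u^{-3/2}+e^{uz}u^{-1/2}\}\,du\le\frac{Ce^z}{1+z}.\tag{B.2}$$
Also $\int_0^1e^{uz}du\ge e^z/(1+z)$. It follows that
$$f_t(x)\asymp e^{-x^2/(2t)}+\frac\tau{1+x^2}.$$

Now let $\tau=e^{-k}$, $\Lambda(x)=k+\log(1+x^2)$ and $F_t(x)=\min\{x^2/(2t),\Lambda(x)\}$. The quadratic branch is active only for $|x|\le C\sqrt k$. Therefore
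$$|\log f_t+F_t|\le C,\qquad|F_t'(x)|\le C\min(|x|,\sqrt k)\quad\text{a.e.}\tag{B.3}$$
The variance bound follows from (2.1), (B.3) and the Poincaré inequality.

By (2.1),
$$\rho_1(\vartheta,p_k)=\operatorname{KL}(N(\vartheta,v)\|f_v)-\operatorname{KL}(N(\vartheta,1)\|f_1).$$
Since $f_v\ge\phi_v/(1+\tau/\sqrt v)$, this is at most $\vartheta^2/(2v)+\tau/\sqrt v$.

By (B.3), it is also at most $F_v(\vartheta)-F_1(\vartheta)+C\sqrt k$. If $\vartheta^2/2\ge\Lambda(\vartheta)$, then $F_v(\vartheta)=F_1(\vartheta)$. Otherwise $|\vartheta|\le C\sqrt k$, and $F_1\ge vF_v$ gives
$$F_v(\vartheta)-F_1(\vartheta)\le(1-v)\Lambda(\vartheta)\le(1-v)k+\log(Ck).\qquad∎$$

### B.2 Proof of Theorem 2.1

**A hard vector.** Let $\theta^\circ$ have $s$ coordinates equal to $\mu=\sqrt{2vL}$ and all others zero. Put $G=G_{\theta^\circ}$ and $\epsilon=s/n=e^{-L}$. Then $I_G(1)\le\epsilon\mu^2/2=\epsilon vL$, while
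$$I_G(v)\ge\epsilon\operatorname{KL}(N(\mu,v)\|f_{G,v})\ge\epsilon\{L-E\log(1+e^{-\sqrt{2L}Z})\}\ge\epsilon(L-\sqrt{2L}-1).$$
Hence
$$\rho^*(\theta^\circ)\ge(1-v)sL-s(\sqrt{2L}+1),\qquad\sum_jn_j(\theta^\circ)^{1/3}\le2n^{1/3}.\tag{B.4}$$
Both sets in the theorem are equivariant. By Lemma 2.1(b) with $\gamma=(1-v)sL/4$, it suffices to show that $V\le o(sL)$ with $P_{\theta^\circ}$-probability tending to one.

**The global scale.** We may assume $0<a<1/2$; in the hierarchical case take $a=1/4$. Put $\bar\tau=\epsilon L^a$.

The density of $\lambda\tau$ is $2\tau/\{\pi(\tau^2+x^2)\}$, so $f_1(y)/\tau$ is nonincreasing in $\tau$, as observed by Zhai and Ročková (2026). Divide each signal likelihood by its value at $\tau=\epsilon$, and each null likelihood by $\phi_1(Y_i)$.

For $\tau\in[\epsilon/2,\epsilon]$, the resulting product is at least $2^{-s}e^{-s}$, by this monotonicity and (B.1). This interval has hyperprior mass at least $e^{-s}$. For $\tau>\epsilon$, the product has expectation at most $(\tau/\epsilon)^s$. So, for large $n$,
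$$E_{\theta^\circ}\Pi(\tau>\bar\tau\mid Y)\le e^{3s}\int_{L^a}^\infty x^se^{-sx}s\,dx\le2e^{3s-sL^a/2}\le e^{-s}.\tag{B.5}$$
For deterministic $\tau$, the left side is zero.

**The posterior spread.** Given $u$ and $y$, a coordinate has posterior $N(uy,u)$. By (B.1) and (B.2), for all $\tau\le\bar\tau$,
$$E(\vartheta_i^2\mid y,\tau)\le(1+y^2)E(u\mid y,\tau)\le d(y):=\min\{1+y^2,\ C\bar\tau e^{y^2/2}\}.$$
Splitting at $y^2=2\log(1/\bar\tau)$ gives $Ed(Z)\le C\bar\tau\sqrt L$. Splitting at $y^2=(1+v)L$ gives $Ed(\mu+Z)=o(1)$, because $2v<1+v<2$. Therefore
$$E_{\theta^\circ}\sum_id(Y_i)\le CsL^{a+1/2}+o(s)=o(sL).$$

The posterior mean $\bar\vartheta$ satisfies
$$\|\bar\vartheta\|\le\Big\{\sum_id(Y_i)\Big\}^{1/2}+\|Y\|\,\Pi(\tau>\bar\tau\mid Y).$$
The last term vanishes in probability by (B.5), since eventually $s\ge\sqrt n/\ell$. By Markov's inequality there is a sequence $x_n$, with $\sqrt n\ll x_n\ll sL$, for which $\Pi(\|\vartheta-\bar\vartheta\|^2>x_n\mid Y)\to0$ in probability.

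The ball about $\bar\vartheta$ of squared radius $nr+2x_n$ thus has predictive probability tending to one. A ball of squared radius $nq$ has volume at most $(2\pi eq)^{n/2}$, so this ball has $V\le x_n/r$. With probability tending to one, neither set in the theorem has larger volume. ∎

### B.3 Proof of Theorem 2.2

**The risk estimate.** Write $T=T_k\ge6$, $X=\vartheta+Z$ and $\psi_k(\vartheta)=Eg_k(X)$. The function $\psi_k$ is even, vanishes at zero and increases with $|\vartheta|$. For $0\le\vartheta\le T/2$,
$$\psi_k'(\vartheta)=2\{\vartheta P(|X|\le T)+\phi_1(T+\vartheta)-\phi_1(T-\vartheta)\}\ge2\vartheta(0.99-0.03)\ge\vartheta.$$
Hence $\psi_k(\vartheta)\ge\vartheta^2/32$ for $|\vartheta|\le2T$. For $|\vartheta|\ge2T$, we have $\psi_k(\vartheta)\ge T^2\Phi(T)-1\ge T^2-2$. Together with the Poincaré inequality, this gives
$$\min\{\vartheta^2/32,\ T^2-2\}\le\psi_k(\vartheta)\le T^2,\qquad\operatorname{Var}g_k(X)\le4\{1+\psi_k(\vartheta)\}.\tag{B.6}$$

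**Honesty.** Fix any $\theta\in\mathbb R^n$. Put $\Psi_k=\sum_i\psi_k(\theta_i)$ and
$$X_k=-\sum_i\log p_k(\tilde Y_i\mid Y_i)-h_n-U_k.$$
Lemma 2.2 and (B.6) give $\sum_i\rho_1(\theta_i,p_k)\le16\Psi_k/v+ne^{-k}/\sqrt v$. For $K\ge2/\sqrt v$, they therefore give
$$EX_k\le-\Psi_k/k-Kne^{-k}/2,\qquad\operatorname{Var}X_k\le C(n+\Psi_k),$$
with $C$ independent of $K$. Since $e^{2k_n}\le e^2n$, Chebyshev's inequality yields
$$\sum_{k\le k_n}P_\theta(X_k>0)\le C\sum_{k\le k_n}\Big(\frac{e^{2k}}{K^2n}+\frac{ke^k}{Kn}\Big)\le\frac{C'}K.$$
This is at most $\alpha$ for large $K$.

**Volume.** A set on which a density is at least $e^{-x}$ has volume at most $e^x$. So $V(\mathcal C^{HS})\le U_k$ for every $k\le k_n$.

Take $k=\min(k_n,\lceil L\rceil)$, so that $ne^{-k}\le s+\sqrt n$. On $\Theta_n(s)$ we have $\Psi_k\le sT_k^2$, and thus
$$EU_k\le(1-v)sL+C(s\sqrt L+\sqrt n),\qquad\operatorname{Var}U_k\le C(n+sL)\le Cn.$$
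Chebyshev's inequality gives the tail bound.

For the minimax lower bounds, use Lemma 2.1(c) when $sL=O(\sqrt n)$. When $sL\gg\sqrt n$, use (B.4) and Lemma 2.1(b) with $\sqrt n\ll\gamma\ll sL$. Every honest set then has
$$\bar P_{\theta^\circ}\{V\le\rho^*(\theta^\circ)-2\gamma\}\le\alpha+o(1)<1/2.$$
So its median is at least $(1-v-o(1))sL$ at some permutation of $\theta^\circ$. ∎

## Appendix C. Proofs for Section 3

### C.1 Proof of Lemma 3.1

Put $\Delta=G-G'$, $u_t=\Delta*\phi_t$, $\beta=\|\Delta\|_{(2)}\le2$ and $\Sigma=R(G)+R(G')$.

**Step 1: partial deconvolution.** We claim that, uniformly in $t\in[v,1]$,
$$\|u_t\|_1+\|u_t'\|_1\preceq\delta^t(\delta+\beta)^{1-t}.\tag{C.1}$$
For $\omega\ge1$, let $\chi$ equal one on $[-\omega,\omega]$, vanish outside $[-\omega-1/\omega,\omega+1/\omega]$, and be linear in between. Define kernels by their Fourier transforms,
$$\hat Q_1(\xi)=\chi(\xi)e^{(1-t)\xi^2/2},\qquad\hat Q_2(\xi)=(1-\chi(\xi))e^{-t\xi^2/2}.$$
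Then $u_t=u_1*Q_1+\Delta*Q_2$. The inequality $\|Q\|_1\le C(\|\hat Q\|_2+\|\hat Q'\|_2)$ gives, for $0\le j\le3$,
$$\|Q_1^{(j)}\|_1\le C\omega^5e^{(1-t)\omega^2/2},\qquad\|Q_2^{(j)}\|_1\le C\omega^5e^{-t\omega^2/2}.$$
By duality, $\|\mu*Q\|_1\le\|\mu\|_{(k)}\max_{j\le k}\|Q^{(j)}\|_1$. Hence
$$\|u_t\|_1+\|u_t'\|_1\le C\omega^5\{\delta e^{(1-t)\omega^2/2}+\beta e^{-t\omega^2/2}\}.$$
Choosing $\omega^2=1+2\log(1+\beta/\delta)\le C\ell$ proves (C.1).

**Step 2: a bound on $\beta$.** Take $t_0=1-1/\ell$, which is at least $v$ for large $n$. Write $f=f_{G,t_0}$ and $g=f_{G',t_0}$. Since $(1+2n)^{1/\ell}$ is bounded, (C.1) gives
$$\|f-g\|_1+\|f'-g'\|_1\preceq\delta.\tag{C.2}$$
By Tweedie's formula, the posterior means at noise variance $t_0$ are $m_f=x+t_0f'/f$ and $m_g=x+t_0g'/g$.

Let $\psi,\psi',\psi''$ be bounded by one. Expand $\psi$ about the posterior mean. The linear term has expectation zero, so
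$$\Big|\int\psi\,dG-\int\psi(m_f)f\Big|\le\tfrac12\operatorname{mmse}_G(t_0)\le\ell R(G).\tag{C.3}$$
The last step uses (2.2) on $[t_0,1]$ and the monotonicity of $\operatorname{mmse}_G$. The same bound holds for $G'$. Moreover,
$$\Big|\int\psi(m_f)f-\int\psi(m_g)g\Big|\le\|f-g\|_1+\int\Big|\frac{f'}f-\frac{g'}g\Big|\min(f,g).\tag{C.4}$$

On $\{f\le g\}$, the last integrand is at most $|f'-g'|+|g'/g|(g-f)$. If $X=\vartheta+\sqrt{t_0}Z$ with $\vartheta\sim G'$, then $(g'/g)(X)=-t_0^{-1/2}E(Z\mid X)$. Jensen's inequality gives $\int e^{2|g'/g|}g\le C$. Splitting according to whether $|g'/g|\le\ell$,
$$\int_{f\le g}|g'/g|(g-f)\le\ell\|f-g\|_1+C/n.$$
The region $\{g<f\}$ is symmetric. By (C.2), the right side of (C.4) is $\preceq\delta$. With (C.3), this gives $\beta\preceq\delta+\Sigma$. Substituting in (C.1),
$$\|u_1\|_1\le\|u_v\|_1\preceq M(\delta,\Sigma).\tag{C.5}$$

**Step 3: entropy.** Let $\eta=n^{-5-8/v}$. If $f$ is a mixture of at most $n^3$ translates of $\phi_t$, with $t\in[v,1]$, then $\int\sqrt f\le Cn^{3/2}$. Consequently
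$$0\le h(f)+\int f\log\max(f,\eta)=\int f\log_+(\eta/f)\le2\sqrt\eta\int\sqrt f\le C/n.\tag{C.6}$$
The map $x\mapsto x\log\max(x,\eta)$ is $C\ell$-Lipschitz on $[0,(2\pi v)^{-1/2}]$. By (2.2), (C.5) and (C.6), for some $P=\ell^c$,
$$|R(G)-R(G')|\le P(\delta+\delta^v\Sigma^{1-v})\le\Sigma/2+\{P+(2P)^{1/v}\}\delta.$$
Since $\Sigma=2\min\{R(G),R(G')\}+|R(G)-R(G')|$, it follows that
$$\Sigma\preceq\delta+\min\{R(G),R(G')\}.$$
Substituting this in (C.5) and in the first bound on $|R(G)-R(G')|$ proves the lemma. ∎

### C.2 Proof of Theorem 3.1

Write $G=G_\theta$, $A=A(\theta)$ and $\hat f_t=f_{\hat G,t}$.

**A good event.** Let $X_i\sim N(\theta_i,t)$ be independent, with $t\le1$, and let $\mathbb P_X$ be their empirical distribution. Put
$$F_j(x)=\sum_{i:\,j\le\theta_i<j+1}\big(\mathbf 1\{X_i\le x\}-P(X_i\le x)\big).$$
Integration by parts gives $n\|\mathbb P_X-f_{G,t}\|_{(1)}\le\sum_j\int|F_j|$. Gaussian tail bounds give
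$$E\int|F_j|\le\int\sqrt{\operatorname{Var}F_j}\le C\sqrt{n_j}.$$
The sum $\sum_j\int|F_j|$ is a $\sqrt n$-Lipschitz function of $X$. By Gaussian concentration, it exceeds $CA+\sqrt{2n\ell}$ with probability at most $1/n$.

Add the usual normal and chi-square tail bounds. We obtain an event $\mathcal E$, of probability at least $1-7/n$, on which
$$\|Y-\theta\|_\infty\vee\|W-\theta\|_\infty\le2\sqrt\ell,\qquad\frac{\|D\|^2}{1+r}\le n+4\sqrt{n\ell},$$
$$\|\mathbb P_Y-f_{G,1}\|_{(1)}+\|\mathbb P_W-f_{G,v}\|_{(1)}\preceq A/n.\tag{C.7}$$
From now on we work on $\mathcal E$. Each $n_j(Y)$ is at most the sum of $n_k(\theta)$ over $|k-j|\le2\sqrt\ell+1$, and conversely. Subadditivity of the square root gives $A\preceq A(Y)\preceq A$.

**The fitted prior.** Rounding $G$ to $n^{-1}\mathbb Z$ produces a feasible prior in the definition of $\tilde G$. Thus
$$\|\hat f_1-f_{G,1}\|_{(1)}\le2\|\mathbb P_Y-f_{G,1}\|_{(1)}+3/n\preceq A/n.$$
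For large $n$, $\hat G$ has at most $n^3$ atoms. Put $M_*=M(A,\min\{\hat\rho,\rho^*(\theta)\})$. Lemma 3.1 and the homogeneity of $M$ give
$$n\|\hat f_t-f_{G,t}\|_1+|\hat\rho-\rho^*(\theta)|\preceq M_*,\qquad t\in\{v,1\}.\tag{C.8}$$

**Coverage.** Let $\psi_t=-\log\max(\hat f_t,\eta)$, with $\eta$ as in (C.6). Then $|\psi_t|\le C\ell$. As in Jiang and Zhang (2009), Jensen's inequality under the posterior gives
$$\Big(\frac{\hat f_t'}{\hat f_t}\Big)^2(x)\le\frac2t\log E\big[e^{(x-\vartheta)^2/(2t)}\mid x\big]=\frac2t\log\frac1{\sqrt{2\pi t}\,\hat f_t(x)}.$$
So $\psi_t$ is $C\sqrt\ell$-Lipschitz.

The prior $\hat G$ has mass at least $n^{-2}$ at each $Y_i$, and $|W_i-Y_i|\le4\sqrt\ell$. Therefore $\hat f_1(Y_i)$ and $\hat f_v(W_i)$ exceed $\eta$. By (2.1),
$$S_{\hat G}=n\int\psi_v\,d\mathbb P_W-n\int\psi_1\,d\mathbb P_Y+\frac n2\log\{2\pi(1+r)\}+\frac{\|D\|^2}{2(1+r)}.$$

The bound (C.7) is uniform over bounded Lipschitz functions, so it applies to the data-dependent $\psi_t$. Use it to replace the empirical measures by $f_{G,v}$ and $f_{G,1}$. Then use (C.8) to replace these by $\hat f_v$ and $\hat f_1$. By (C.6) and (2.2), the result is
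$$S_{\hat G}\le h_n+\hat\rho+\ell^cM_*.$$
Since $M_*\preceq M(A(Y),\hat\rho)$, we have $\tilde Y\in\mathcal C^{EB}(Y)$ for a large enough $\kappa$.

**Volume.** As a level set of a density, $\mathcal C^{EB}$ satisfies $V\le\hat\rho+\ell^\kappa M(A(Y),\hat\rho)$. Write $\rho^*=\rho^*(\theta)$. By (C.8), $\hat\rho\le\rho^*+\ell^cM(A,\rho^*)$, and in particular $\hat\rho\preceq A+\rho^*$. Hence $M(A(Y),\hat\rho)\preceq M(A,\rho^*)$, which proves the bound. ∎

### C.3 Proof of Corollary 3.1

Let $\bar\rho=\sup_{\Xi_n}\rho^*$. By (3.1), $A(\theta)=O(\sqrt n)$ on $\Xi_n$.

Consider the equal mixture of $\prod_ip_{\hat G}$ and $N_n(Y,(1+r)I)$. On $\mathcal E$, its negative log density at $\tilde Y$ is at most $h_n+\bar\rho+\ell^cM(\sqrt n,\bar\rho)$. It is always at most $h_n+C(n+\|D\|^2)$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(\sqrt n)$ to the risk. Thus
$$\mathcal R_n(\Xi_n)\le\bar\rho+\ell^{c'}M(\sqrt n,\bar\rho).$$
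For large $\kappa''$, the hypothesis forces $\bar\rho\ge\sqrt n\,\ell^{\kappa''-c'-1}$. This remainder and that of Theorem 3.1 are then $o(\bar\rho)$. So both minimax quantities are at most $(1+o(1))\bar\rho$.

Conversely, fix $\theta\in\Xi_n$ and let $G=G_\theta$. Every predictive density $q$ satisfies $E_{P_G}[q(\tilde Y\mid Y)e^{S_G}]=1$. The variational formula for KL divergence gives
$$E_{\bar P_\theta}[\log q(\tilde Y\mid Y)+S_G]\le\operatorname{KL}(\bar P_\theta\|P_G).$$
By (A.3), the average risk of $q$ over permutations of $\theta$ is at least $\rho^*(\theta)-O(\ell\sqrt n)$. Hence $\mathcal R_n(\Xi_n)\ge(1-o(1))\bar\rho$.

Finally, Lemma 2.1(b) with $\gamma=\ell^2\sqrt n$ gives $\mathcal V_n(\Xi_n)\ge\bar\rho-2\ell^2\sqrt n$ for large $n$. ∎

## Appendix D. Proof of Theorem 4.1

### D.1 Upper Bounds

The upper bound in (a) follows from Theorem 3.1, (3.1) and $\rho^*\le Cn$.

For (b), let $J=\{i:|Y_i|>5\sqrt\ell\}$. Suppose that no $|Y_i|$ lies in $(3\sqrt\ell,7\sqrt\ell]$, and that $J$ and $J^c$ both have at least $\sqrt n$ elements. In that case use the product of the sets $\mathcal C^{EB}$ for the two subvectors. Otherwise use $\mathcal C^{EB}(Y)$.

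On the event $\|Y-\theta\|_\infty\le2\sqrt\ell$, whenever the product is used, $J$ equals the nonrandom set $\{i:|\theta_i|>5\sqrt\ell\}$. Applying Theorem 3.1 to three fixed index sets bounds the noncoverage by $C/\sqrt n$ at every $\theta$.

If $\theta\in\Theta_n^\circ(s)$, then on the same event the gap condition holds and $J$ is the support of $\theta$. There are two cases.

- If $|J|\ge\sqrt n$, then $A(\theta_J)\le C\ell\sqrt s$ and $\rho^*(\theta_J)\le\min\{\rho^*(\theta),Cs\}$. The zero block has oracle risk zero. So $V-\rho^*(\theta)\preceq\sqrt n+s^{1-v/2}$ with probability tending to one.
- If $|J|<\sqrt n$, then $A(\theta)\le2\sqrt n$. Also $R(G_\theta)$ is at most the Shannon entropy of $G_\theta$, so $\rho^*(\theta)\le|J|(\ell+1)$. Theorem 3.1 gives $V-\rho^*(\theta)\preceq\sqrt n$ with probability tending to one.

### D.2 Lower Bounds

We prove that, for $\sqrt n\le s\le n$ and large $n$,
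$$\mathcal P_n(\Theta_n^\circ(s))\ge s^{1-v/2}e^{-C\sqrt\ell}-3\sqrt{n\ell}.\tag{D.1}$$
Together with Lemma 2.1(c), this gives (b). Taking $s=\lfloor n/\ell^5\rfloor$ gives (a), since then $\|\theta\|^2\le4n/\ell$ on $\Theta_n^\circ(s)$.

**Oscillating priors.** For $t\in\{v,1\}$, put $\lambda_t=\ell/(\ell+t)$ and $\sigma_t^2=\ell\lambda_t\ge\ell-1$. Define
$$k=\Big\lceil\sqrt{(\log s+\sqrt\ell)/\lambda_1}\Big\rceil,\qquad\varepsilon_t=e^{-k^2t\lambda_t/2},\qquad a_t=\tfrac12e^{-t\lambda_t/2}.$$
Then $k^2\le\log s+C\sqrt\ell$, and
$$s\varepsilon_1^2\le e^{-\sqrt\ell},\qquad s^{-v/2}e^{-C\sqrt\ell}\le\varepsilon_v\le s^{-v/2}.\tag{D.2}$$
For $u\in\{-1,0,1\}$ and $c_n=1+\frac12e^{-\ell/2}$, consider the probability densities
$$g_u(\vartheta)=\frac{\phi_\ell(\vartheta)}{c_n}\Big\{1+\frac12\cos\vartheta+\frac u8\big(\cos k\vartheta-e^{-k^2\ell/2}\big)\Big\}.$$
Under the prior $N(0,\ell)$ and noise variance $t$, the posterior is $N(\lambda_tx,t\lambda_t)$. So $f_{u,t}=g_u*\phi_t$ is exactly
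$$f_{u,t}(x)=\frac{\phi_{\ell+t}(x)}{c_n}\Big\{1+a_t\cos\lambda_tx+\frac{u\varepsilon_t}8\big(\cos k\lambda_tx-e^{-k^2\sigma_t^2/2}\big)\Big\}.$$
In particular $|f_{u,t}/f_{0,t}-1|\le\varepsilon_t/2$, and hence
$$\operatorname{KL}(f_{u,t}\|f_{0,t})\le\varepsilon_t^2.\tag{D.3}$$

**The entropy gap.** Let $\xi\sim N(0,\sigma_t^2)$, and put
$$\Gamma_t=\operatorname{Cov}\Big(\cos k\xi,\ \log(1+a_t\cos\xi)-\frac{\xi^2}{2\sigma_t^2}\Big).$$
Then $|\Gamma_t|\le C$. The identity $h(f)-h(g)=-\int(f-g)\log g-\operatorname{KL}(f\|g)$ gives
$$h(f_{u,t})-h(f_{0,t})=-\frac{u\varepsilon_t\Gamma_t}{8c_n}-\operatorname{KL}(f_{u,t}\|f_{0,t}).\tag{D.4}$$

Since $0.3\le a_v\le0.5$, we may write $a_v=2q/(1+q^2)$ with $q\in[1/7,1/2]$. Then
$$\log(1+a_v\cos\xi)=-\log(1+q^2)+2\sum_{j\ge1}\frac{(-1)^{j+1}q^j}j\cos j\xi.$$
Because $\sigma_v^2\ge\ell-1$ and $k\ge2$, the Gaussian characteristic function gives, uniformly in $j\ge1$,
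$$\operatorname{Cov}(\cos k\xi,\cos j\xi)=\tfrac12\mathbf 1\{j=k\}+O(n^{-1/2}),$$
$$\operatorname{Cov}(\cos k\xi,\xi^2/\sigma_v^2)=-k^2\sigma_v^2e^{-k^2\sigma_v^2/2}=O(n^{-1/2}).$$
Therefore $|\Gamma_v|=q^k/k+O(n^{-1/2})\ge e^{-C\sqrt\ell}$.

Fix $u=-\operatorname{sign}\Gamma_v$. By (2.2) and (D.2)–(D.4),
$$R(g_u)-R(g_0)\ge\frac{\varepsilon_v|\Gamma_v|}{16}-\varepsilon_v^2-C\varepsilon_1\ge s^{-v/2}e^{-C\sqrt\ell}.\tag{D.5}$$
In the last step, both subtracted terms are polynomially smaller than $s^{-v/2}$, because $s\ge\sqrt n$ and $0<v<1$.

**Sparse priors.** For $j\in\{0,u\}$, set
$$G_j=\Big(1-\frac s{2n}\Big)\delta_0+\frac s{2n}\,g_j(\cdot-\ell^2).$$
Let $\vartheta\sim G_j$ and $N=\mathbf 1\{\vartheta\ne0\}$. With $H$ denoting Shannon entropy, the chain rule gives
$$I_{G_j}(t)=H(N)-H(N\mid\vartheta+\sqrt tZ)+\frac s{2n}I_{g_j}(t).$$
Thresholding at $\ell^2/2$ recovers $N$ with error probability at most $Ce^{-c\ell^3}$. By Fano's inequality, the conditional entropy is at most $1/n$. Thus (D.5) implies
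$$nR(G_u)-nR(G_0)\ge s^{1-v/2}e^{-C\sqrt\ell}.\tag{D.6}$$
By convexity, (D.2) and (D.3), the KL divergence between the laws of $Y$ under $P_{G_u}$ and $P_{G_0}$ is at most $s\varepsilon_1^2\to0$.

**Conclusion.** Let $\mathcal C$ be honest, and put $x_n=nR(G_u)-2\sqrt{n\ell}$. Lemma 2.1(a) gives $P_{G_u}(V\le x_n)\le\alpha+o(1)$. The volume depends on $Y$ alone, so Pinsker's inequality gives the same bound under $P_{G_0}$.

With $P_{G_0}$-probability tending to one, $\theta\in\Theta_n^\circ(s)$. By (A.2) and Chebyshev's inequality, with probability tending to one we also have
$$\rho^*(\theta)\le E(S_{G_0}\mid\theta)-h_n\le nR(G_0)+\sqrt{n\ell}.$$
Some $\theta$ with both properties therefore satisfies $P_\theta(V\le x_n)<1/2$. At this $\theta$,
$$\operatorname{med}_\theta V-\rho^*(\theta)\ge nR(G_u)-nR(G_0)-3\sqrt{n\ell}.$$
With (D.6), this proves (D.1). ∎
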